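# The Speed Limit of Relaxed Queuing Policies: Convex Relaxation and Euler's Elastica

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen-Huu, Duong and Nguyen proposed to accelerate a queuing policy by relaxing the stationarity constraint of the fastest mixing program by a slack δ. We determine how much this can gain. For a queue with $N$ states whose target comes from a positive $C^1$ density, we find the large-$N$ limit of the spectral gap certified by the program, at every level of slack. The limit stops growing at a slack of order $N^{-5/2}$. Its final value is proportional to the least bending energy of an elastic rod whose ends meet. For the uniform target, the rod is one lobe of Euler's figure-eight, and the largest certified gain tends to 2.848…. At saturation, the stationary distributions of all optimal policies for this target converge to the inverse twelfth power of a theta function. For finite $N$, we bound the certified gain for log-concave targets independently of $N$. On any graph without side constraints, the certified gap is at most a constant times the square root of the unrelaxed gap.**

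***Index Terms*—Queuing analysis, convex relaxation, spectral gap, elastica, eigenvalue optimization.**

## I. Introduction

A queuing policy can be described by a tridiagonal stochastic matrix, and a Quality of Service requirement by a target distribution of the queue length. In [1], the policy is chosen by solving the Fastest Mixing Markov Chain (FMMC) problem. Exact stationarity is seldom needed, so [1] also asks for the fastest policy whose stationary distribution is within $\epsilon$ of the target. That problem is not convex. It is replaced by the Extended FMMC (EFMMC) program, which keeps the FMMC objective and lets one step of the chain move the target by at most $\delta$.

**The Question.** The simulations in [1, Fig. 8] converge faster as $\delta$ grows. How far does this improvement go? For large $\delta$, the feasible set includes queues with a strong drift, whose relaxation time does not depend on the buffer size. One might therefore expect a gain of order $N^2$.

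**The Obstruction.** For regular targets the program never selects such queues. Attach a unit vector to each state so that the vectors average to zero under the target. The objective bounds the rate at which this vector field contracts. Because the field has constant length, the drift drops out of the resulting inequality, and only the turning between neighboring vectors remains. Unit vectors with zero mean are the tangents of a curve whose ends meet, and their squared turning is its bending energy.

**Contribution:** For targets given by a positive $C^1$ density, we prove that this obstruction is asymptotically exact. We obtain the limiting value of EFMMC for every slack, and the slack at which it saturates (Theorem 1). We show that the true gap of its solutions remains of order $N^{-2}$, and we identify the limit of all optimal policies at saturation (Theorem 2). For the uniform target, the saturation value, the threshold and the limiting distribution have closed forms (Corollary 1). Propositions 1 and 2 give bounds for finite $N$.

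## II. Related Work

**Exact targets.** FMMC was formulated in [2]. The uniform path was solved in [3], where the optimal gap is $1-\cos(\pi/N)$. Fill and Kahn [4] treat monotone birth-and-death chains with log-concave targets. Roch's dual [5] led to Cheeger inequalities for the optimal gap [6], [7]. These results concern $\delta=0$.

**Approximate targets.** Proposition 4 of [1] compares EFMMC with the nonconvex problem through an additive error, which is informative only for small $\epsilon$. Olesker-Taylor and Zanetti [6] construct chains with gap at least $\epsilon/(12\,\mathrm{diam}^2)$ and stationary distribution within total variation distance $\epsilon$ of the target. Neither result determines the value or the solutions of EFMMC, and we know of no earlier work that does. Our square-root bound resembles the limit on lifting in [8].

**Eigenvalues and elastic curves.** Testing an eigenvalue with a sphere-valued map of zero mean goes back to Hersch [9]. Karpukhin and Stern [10] relate extremal Schrödinger potentials to harmonic maps into spheres. We borrow from that theory the idea of varying the map in a direction that it does not use. In our problem the zero-mean condition has a nonzero multiplier, which produces an elastica instead of a harmonic map. The minimality of the figure-eight and of its lobe is due to Müller and Rupp [11] and Miura [12]. We use Miura's result to evaluate our constant.

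## III. Preliminaries

### A. Queuing Policies and the Relaxed Program

The states are $1,\dots,N$, and the target is a positive probability vector $w$. For a tridiagonal stochastic matrix $P$, let $p_k,q_k,r_k$ be the probabilities of moving up, moving down and staying at $k$.

Side constraints are described by a closed convex set $\mathcal C\subset\{p,q\ge0,\ p+q\le1\}$. We assume that $\mathcal C$ is closed under decreasing either coordinate toward zero, and that
$$\sigma=\max\{s:(s,s)\in\mathcal C\}>0.$$
A *policy* is a tridiagonal stochastic matrix with $(p_k,q_k)\in\mathcal C$ for $1<k<N$. Without side constraints, $\sigma=1/2$. The tangent constraint at $x_0$ in [1, (20)] gives $\sigma=\sqrt{x_0}(1-\sqrt{x_0})$.

*Definition 1 (Certified gap):* With $D_w=\mathrm{diag}(w)$, put
$$\nu(P)=\|D_w^{1/2}PD_w^{-1/2}-\sqrt w\sqrt w^{\,T}\|_2,\qquad \gamma(P)=1-\nu(P).$$

*Definition 2 (EFMMC [1]):*
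$$\gamma^*(\delta)=\max\{\gamma(P):P\text{ a policy},\ \|w^TP-w^T\|_2\le\delta\}.$$

Let $\mu(P)$ be the second largest eigenvalue modulus. The spectrum of $P-\mathbf 1w^T$ is that of $P$ with one eigenvalue $1$ replaced by $0$. Hence the *true gap* $1-\mu(P)$ is at least $\gamma(P)$. If $\gamma(P)>0$, there is a unique stationary distribution $w^P$. At $\delta=0$ the two gaps agree and the program is FMMC. We call $\gamma^*(\delta)/\gamma^*(0)$ the *certified gain*.

### B. Conductances and Currents

For scalar or vector-valued sequences, write $\langle f,g\rangle=\sum w_kf_k\cdot g_k$, $\|f\|^2=\langle f,f\rangle$ and $\nabla_kf=f_{k+1}-f_k$. Call $f$ *balanced* if $\sum w_kf_k=0$. Since $P-\mathbf 1w^T=P(I-\mathbf 1w^T)$, the number $\nu(P)$ is the maximum of $\|Pf\|/\|f\|$ over balanced $f\ne0$.

Define the conductance and the net current on each edge by
$$c_k=\tfrac12(w_kp_k+w_{k+1}q_{k+1}),\qquad J_k=w_kp_k-w_{k+1}q_{k+1},$$
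with $J_0=J_N=0$. Then $(w^T-w^TP)_k=J_k-J_{k-1}$. For balanced $f$, the Cauchy–Schwarz inequality and a sum over edges give
$$\gamma(P)\|f\|^2\le\langle f,(I-P)f\rangle=\sum_kc_k|\nabla_kf|^2-\frac12\sum_kJ_k\nabla_k|f|^2.\tag{1}$$
The current term vanishes when $|f|$ is constant. Computing the variance of one step gives, for scalar $f$,
$$\begin{aligned}\|f\|^2-\|Pf\|^2={}&\sum_k(J_k-J_{k-1})f_k^2+\sum_kw_k\big[p_kq_k(f_{k+1}-f_{k-1})^2\\&+p_kr_k(\nabla_kf)^2+q_kr_k(\nabla_{k-1}f)^2\big].\end{aligned}\tag{2}$$

## IV. The Gain of the Convex Relaxation

### A. Bounds for a Finite State Space

The first bound is not restricted to queues.

*Proposition 1:* Let $\gamma_F$ be the largest true gap of a $w$-reversible chain on a connected graph, with holding allowed and no side constraints. Every stochastic matrix $P$ on that graph satisfies
$$\gamma(P)\le(2+\sqrt2)\sqrt{\gamma_F}.$$
The exponent $1/2$ cannot be increased, even on a path with three states.

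*Proof:* See Appendix. ■

The example attaining this exponent has a bottleneck. Log-concavity rules out a large gain.

*Proposition 2:* Let $M=\max_kw_k$. Every policy satisfies $\gamma(P)\le2\pi^2M^2$. If $w_k^2\ge w_{k-1}w_{k+1}$ for $1<k<N$, then $\gamma^*(0)\ge4\sigma M^2/17$. In that case the certified gain is at most $17\pi^2/(2\sigma)$ for all $N$ and $\delta$.

*Proof:* See Appendix. ■

### B. The Limiting Problem and Its Elastic Dual

From now on, fix a positive $C^1$ probability density $\rho$ on $[0,1]$, and let $w_k=\int_{(k-1)/N}^{k/N}\rho$. Integrals without limits are over $[0,1]$. A function is *balanced* if $\int\rho f=0$. We identify $\mathbb R^2$ with $\mathbb C$, and a dot denotes the real inner product.

*Definition 3 (Limiting value):* For $W\in L^2$ and $d\in[0,\infty]$, let
$$\lambda(W)=\min\Big\{\int(\rho f'^2+Wf^2):f\in H^1\text{ balanced},\ \int\rho f^2=1\Big\},$$
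$$\Lambda(d)=\sup\Big\{\lambda(W):\int W=0,\ \|W\|_{L^2}\le d\Big\}.$$

*Definition 4 (Bending energy):*
$$B=\min\Big\{\int\rho|u'|^2:u\in H^1([0,1];\mathbb R^3)\text{ balanced},\ |u|=1\Big\}.$$

With $\int_0^x\rho$ as arc length, $u$ is the tangent of a curve of length one whose ends meet, possibly at a corner. The integral is the bending energy of that curve with stiffness $\rho^2$.

*Proposition 3:* Up to an orthogonal transformation, every minimizer for $B$ is planar, $u=e^{i\theta}$, where $\theta\in C^2$, $\theta'>0$ on $(0,1)$, and
$$(\rho\theta')'=-\alpha\rho\sin\theta,\qquad\theta'(0)=\theta'(1)=0\tag{3}$$
for some $\alpha>0$. The potential
$$W_*=\rho\,(B-\theta'^2-\alpha\cos\theta)\tag{4}$$
is nonzero and is the unique maximizer of $\lambda$ subject to $\int W=0$. With $d_*=\|W_*\|_{L^2}$, the function $\Lambda$ is concave, strictly increasing on $[0,d_*]$, and equal to $B$ on $[d_*,\infty]$.

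*Proof:* See Appendix. ■

### C. Optimal Value and Optimal Policies

*Theorem 1 (Value of the relaxation):* If $N^{5/2}\delta_N/(2\sigma)\to d\in[0,\infty]$, then
$$N^2\gamma^*(\delta_N)\longrightarrow\sigma\Lambda(d).$$
In particular, the certified gain tends to $B/\Lambda(0)$ exactly when $d\ge d_*$.

*Proof:* See Appendix. ■

A small certificate alone would not prevent a solution from mixing rapidly. The next theorem excludes this. Define
$$j_*(x)=\int_0^xW_*,\qquad\rho_*(x)\propto\rho(x)\exp\Big(2\int_0^x\frac{j_*}{\rho}\Big),\qquad\int\rho_*=1.$$
We identify a sequence $(g_k)$ with the step function equal to $g_k$ on $((k-1)/N,k/N]$, and to zero where $g_k$ is undefined.

*Theorem 2 (True gap and rigidity):* Let $P_N$ be a policy on $N$ states.

(a) If $\liminf N^2\gamma(P_N)>0$, then $1-\mu(P_N)=O(N^{-2})$. This applies to all solutions of EFMMC, for any slacks $\delta_N$.

(b) If $N^2\gamma(P_N)\to\sigma B$, then in $L^1[0,1]$,
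$$p\to\sigma,\qquad q\to\sigma,\qquad N^2J\to2\sigma j_*,\qquad Nw^{P_N}\to\rho_*.$$
Moreover, $\limsup N^2(1-\mu(P_N))\le\sigma/\mathrm{Var}(\rho_*)$, where $\mathrm{Var}(\rho_*)$ is the variance of the distribution with density $\rho_*$.

*Proof:* See Appendix. ■

## V. Performance Evaluation for the Uniform Target

Let $\rho=1$, so that $\Lambda(0)=\pi^2$. Write $K,E$ for the complete elliptic integrals with parameter $m$, and $\mathrm{sn},\mathrm{dn},\Theta$ for Jacobi's functions [13]. Put $t=K(2x-1)$. The means of $m\,\mathrm{sn}^2t$ and of its square over $x\in[0,1]$ are
$$e_1=1-E/K,\qquad e_2=\tfrac13\big(2(1+m)e_1-m\big).\tag{5}$$
The second formula follows by integrating $(\mathrm{sn}^2)''=2-4(1+m)\mathrm{sn}^2+6m\,\mathrm{sn}^4$. Let $m_*=0.82611\ldots$ be the root of $K=2E$, at which $K\approx2.32105$.

*Corollary 1:* For the uniform target, with $m=m_*$,
$$B=8K^2(2m_*-1)=28.109\ldots,\qquad d_*=4\sqrt3K^2=37.32\ldots,\qquad\rho_*(x)\propto\Theta(t)^{-12}.$$
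The largest certified gain therefore tends to $B/\pi^2=2.848\ldots$.

*Proof:* Miura [12, Prop. 2.6] proves that a unit-length immersed $H^2$ curve in $\mathbb R^n$ whose ends meet has bending energy at least $32(2m_*-1)E^2$. Equality holds for one lobe of the figure-eight. The tangent angle of this lobe satisfies $\sin(\theta/2)=\sqrt{m_*}\,\mathrm{sn}\,t$. Thus $\alpha=4K^2$ and $\theta'^2=B+2\alpha\cos\theta$. By (4),
$$W_*=-12K^2\cos\theta=24K^2\big(m_*\mathrm{sn}^2t-\tfrac12\big).$$
Here $e_1=1/2$ and $e_2=1/3$, which gives $d_*$.

Finally, $(\log\Theta)''(t)=\mathrm{dn}^2t-E/K$. Hence $-12\log\Theta(t)$ and $\log\rho_*$ have the same second derivative $2W_*$ in $x$. Both have zero first derivative at $x=0$. ■

The first part of the trade-off curve is also explicit. Its proof uses the classical device of matching the potential to the squared eigenfunction [14].

*Proposition 4:* For the uniform target and $0\le m\le m_*$,
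$$\Lambda\Big(8K^2\sqrt{e_2-e_1^2}\Big)=8KE-4(1-m)K^2.$$
This determines $\Lambda$ on $[0,d_*/3]$.

*Proof:* See Appendix. ■

| Scaled slack $d$ | 0 | 4.85 | 12.44 | $d_*\approx37.32$ and above |
|---|---|---|---|---|
| Limiting certified gain | 1 | 1.333 | 1.804 | 2.848 |

Saturation is costly in accuracy. The density $\rho_*$ at either end of the buffer is $(1-m_*)^3\approx1/190$ of its value at the center. By Theorem 2(b), the gain in the true gap at saturation is asymptotically between $B/\pi^2$ and $1/(\pi^2\mathrm{Var}(\rho_*))$. Numerical quadrature puts the upper figure at about $8.35$.

We can now compare the relaxation with the nonconvex problem it replaces.

*Corollary 2:* Fix $0<\epsilon<1$ and the uniform target. For $N\ge\epsilon^{-2}$, some policy with $\|w^P-w\|_2\le\epsilon$ has true gap at least $4\sigma\epsilon^4/17$. The solutions of EFMMC have true gap $O(N^{-2})$, however $\delta$ is chosen.

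*Proof:* Take a truncated geometric distribution $w'$ with largest entry $\epsilon^2$. Then $\|w'-w\|_2^2=\|w'\|_2^2-1/N\le\epsilon^2$. Apply Proposition 2 to $w'$. The second statement is Theorem 2(a). ■

## VI. Conclusion

For long queues with a positive $C^1$ target density, EFMMC gains a constant factor over FMMC, and an elastic rod determines the largest certified factor. Slack beyond $2\sigma d_*N^{-5/2}$ adds nothing to the certified gap at leading order. The side constraints enter only through $\sigma$, so $x_0=1/4$ is the tangent point with the largest saturated value.

We have not found a closed form for $\Lambda$ on all of $(d_*/3,d_*)$ in the uniform case. We have also bounded, but not determined, the asymptotic true gap of the optimal policies.

## Appendix

### Proposition 1

*Proof:* Roch's duality theorem [5, Prop. 1], [7, Prop. 3.1] states the following. The maximum of $1-\lambda_2$ over $w$-reversible chains on the graph equals the minimum of $\|g\|^2$ over $g\ge0$ and balanced vector-valued $u$ with $\|u\|=1$ and $|u_k-u_l|^2\le g_k^2+g_l^2$ on edges. Passing to lazy chains shows that this value is at most $2\gamma_F$.

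We may assume $\nu(P)\le1$. Splitting $g$ into its mean and its balanced part gives $\|Pg\|\le\sqrt2\|g\|$. Since $|u_k-u_l|\le g_k+g_l$ on edges, an optimal pair satisfies
$$\gamma(P)\le\langle u,(I-P)u\rangle\le\langle|u|,g+Pg\rangle\le(1+\sqrt2)\sqrt{2\gamma_F}.$$

For sharpness, let $w=(\frac{1-\eta}2,\eta,\frac{1-\eta}2)$ with $\eta$ small. Testing with $(1,0,-1)$ gives $\gamma_F\le\eta/(1-\eta)$. Take $p_1=q_3=\sqrt\eta$ and middle row $w^T$. The balanced vectors $(1,0,-1)$ and $(-\eta,1-\eta,-\eta)$ are orthogonal and have orthogonal images. Each has its norm multiplied by $1-\sqrt\eta$. Hence $\gamma(P)=\sqrt\eta$. ■

### Proposition 2

*Proof:* The upper bound is trivial if $M>1/\pi$. Otherwise there is $R\ge M/2$ with $\sum_k\arcsin(w_k/2R)=\pi$, because the sum is at least $1/M$ at $R=M/2$. Necessarily $R\ge1/(2\pi)$.

Consecutive chords of lengths $w_1,\dots,w_N$ then close up in a circle of radius $R$. Their unit directions $u_k$ are balanced. Neighboring directions differ by an angle of at most $2\arcsin(M/2R)$, so $|\nabla_ku|\le M/R\le2\pi M$. Since $\sum c_k\le1/2$, (1) gives $\gamma(P)\le2\pi^2M^2$.

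The lower bound is a standard Hardy estimate. Let $w_z=M$. For $k\ne z$, let $k'$ be the neighbor of $k$ toward $z$, and let $F_k$ be the mass of $k$ and the states beyond it. By log-concavity, $\sum_{l\le k}w_l/w_k$ is nondecreasing in $k$ and $\sum_{l\ge k}w_l/w_k$ is nonincreasing. Hence $F_k\le w_k/M$. For $g=f-f_z$,
$$\|g\|^2=\sum_{k\ne z}F_k(g_k^2-g_{k'}^2)\le\frac2M\sum_{k\ne z}w_k|g_k||f_k-f_{k'}|.$$
Cauchy–Schwarz gives $\mathrm{Var}_wf\le4M^{-2}\sum_k\min(w_k,w_{k+1})(\nabla_kf)^2$.

Take $J=0$ and $c_k=\kappa\min(w_k,w_{k+1})$ with $\kappa=16\sigma/17$. This is a policy with $1-\lambda_2\ge\kappa M^2/4$. Its smallest eigenvalue is at least $1-4\kappa\ge-15/17$. Its true gap is therefore at least $4\sigma M^2/17$. ■

### Proposition 3

*Proof:* **Step 1: Planarity.** The map $\exp(2\pi i\int_0^x\rho)$ is admissible, and a minimizer $u$ exists by weak compactness in $H^1$. Being continuous and balanced, $u$ does not lie in a line through the origin. The derivative of $u\mapsto\int\rho u$ on tangent fields is therefore onto.

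Lagrange multipliers give $A\in\mathbb R^3$ such that
$$Lu:=-(\rho u')'+\rho Uu=\rho A,\qquad U=A\cdot u-|u'|^2,\qquad u'(0)=u'(1)=0.$$
The equation implies $u\in C^2$. Choose a unit vector $e$ orthogonal to $A$ and $u(0)$. Then $e\cdot u$ solves $Lf=0$ with zero initial data, so it vanishes. Write $u=e^{i\theta}$ in the plane $e^\perp$, and rotate so that $A=(-\alpha,0)$ with $\alpha\ge0$. The tangential part of the equation is (3). Since $\theta$ is not constant, $\alpha>0$.

**Step 2: Optimality of $W_*$.** We have $\rho U=W_*-B\rho$ and $\int W_*=0$. Let $S(f)=\int\rho(|f'|^2+U|f|^2)$. Since $Lu=\rho A$, the map $u$ is $S$-orthogonal to every balanced map, including itself. Thus every admissible $v$ satisfies
$$S(v-u)=S(v)=\int\rho|v'|^2-B\ge0.$$

Given a balanced scalar $f\in H^1$, consider
$$v=\Big(\sqrt{1-\eta^2f^2}\,e^{i(\theta+\xi\cdot iu)},\ \eta f\Big),\qquad\xi\in\mathbb R^2.$$
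At $(\xi,\eta)=0$, the derivative in $\xi$ of the mean of its planar part is
$$\xi\mapsto\int\rho\,(\xi\cdot iu)\,iu.\tag{6}$$
This map is invertible because $u$ does not lie in a line. So $v$ is balanced for some $\xi=O(\eta^2)$. Then $0\le S(v-u)=\eta^2S(f)+O(\eta^4)$. Hence $S(f)\ge0$, that is, $\lambda(W_*)\ge B$.

Conversely, let $\int W=0$. Summing over the two coordinates of $u$ gives
$$\lambda(W)\le\int(\rho|u'|^2+W)=B.$$
If equality holds, both coordinates are minimizers for $\lambda(W)$ after normalization. Then $-(\rho u')'+(W-B\rho)u=\rho A'$ for some $A'\in\mathbb R^2$, so $(W-W_*)u=\rho(A'-A)$. Since $u$ does not lie in a line, $A'=A$ and $W=W_*$.

**Step 3: Monotonicity.** The form $S$ is nonnegative on a hyperplane, so $L$ has at most one negative Neumann eigenvalue. The function $\sin\theta$ is a nonzero balanced eigenfunction with eigenvalue zero. It is therefore the second eigenfunction, and it has exactly one zero by Sturm's theorem. Consequently $\rho\theta'=\alpha\int_x^1\rho\sin\theta$ has no zero in $(0,1)$. Replace $\theta$ by $-\theta$ if necessary.

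If $W_*=0$, then $\cos\theta$ and $\sin\theta$ are independent Neumann eigenfunctions for $\lambda(0)$, which is impossible. Finally, $\lambda$ is an infimum of continuous affine functions, so it is concave and weakly upper semicontinuous. Hence $\Lambda$ is concave, and its supremum is attained for finite $d$. Uniqueness of $W_*$ gives $\Lambda(d)<B$ for $d<d_*$, and concavity gives strict increase on $[0,d_*]$. ■

### A Stability Lemma

Both theorems require control of policies with arbitrarily rough drift. Below, $N$ is large and $C$ denotes constants depending only on $\rho$ and $\sigma$. Put
$$a_k=\frac{Nc_k}\sigma,\quad j_k=\frac{N^2J_k}{2\sigma},\quad\Gamma=\frac{N^2\gamma(P)}\sigma,\quad\partial=N\nabla,\quad[g]=\frac1N\sum_{k<N}g_k.$$
Then
$$Nw_kp_k=\sigma(a_k+j_k/N),\qquad Nw_{k+1}q_{k+1}=\sigma(a_k-j_k/N).\tag{7}$$
We have $0\le a_k\le C$, and $\Gamma\le C$ by Proposition 2. By (1), the symmetric form
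$$Q(f,g)=[a\,\partial f\cdot\partial g]-[j\,\partial(f\cdot g)]-\Gamma\langle f,g\rangle$$
is positive semidefinite on balanced sequences.

Since (6) is invertible, there is $\xi_N=O(1/N)$ for which the sequence $u_k=e^{i\theta_k}$ is balanced, where $\theta_k=\theta(k/N)+\xi_N\cdot iu(k/N)$. Put $\omega_k=N\sin\nabla_k\theta$. Uniformly in $k$,
$$\omega_k=\theta'(k/N)+O(1/N),\qquad|\partial_ku|^2=\theta'(k/N)^2+O(1/N).$$
Define
$$\zeta=Q(u,u)=[a|\partial u|^2]-\Gamma,\qquad A_N=-[j\,\partial u],\qquad X_k=\sum_{l>k}w_lu_l.$$
With $b_k=a_k|\partial_ku|^2/N$, also define
$$T_k=a_k\omega_k-A_N\cdot iX_k,\qquad G_k=\frac{b_k}2+\sum_{k<l<N}b_l-\Gamma\sum_{l>k}w_l-A_N\cdot X_k.$$

*Lemma 1:* If $\Gamma\ge0$, then $[|j|]$, $|A_N|$ and $\max_k|G_k|$ are at most $C$. Moreover, for $R=T$ or $R=G-j$, and every $v\ge0$ with $[v]\le1$,
$$[|R|v]^2\le C\zeta\big(1+[|j|]+[av^2]+[|j|v]\big).\tag{8}$$

*Proof:* Let $g$ be real with $g_1=0$. Direct calculation gives
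$$\nabla_ku\cdot\nabla_k(g\,iu)=\nabla_kg\,\sin\nabla_k\theta,\qquad\nabla_ku\cdot\nabla_k(gu)=\tfrac12(g_k+g_{k+1})|\nabla_ku|^2.$$
For a constant vector $y$, we have $Q(u,y)=A_N\cdot y$. Write $\phi^0=\phi-\sum w_k\phi_k$. Summation by parts now yields
$$Q(u,(g\,iu)^0)=[T\,\partial g],\qquad Q(u,(gu)^0)=[(G-j)\,\partial g].$$

Choose $\partial g=v\,\mathrm{sgn}R$, so that $|g|\le1$. For $\phi=g\,iu$ or $\phi=gu$, we have $|\phi^0|\le2$ and $|\partial\phi|\le v+C$. Therefore
$$Q(\phi^0,\phi^0)\le C\big(1+[|j|]+[av^2]+[|j|v]\big).$$
Cauchy–Schwarz for $Q$ proves (8).

Since $0\le\zeta\le C$, taking $v=1$ gives $[|T|]+[|G-j|]\le C\sqrt{1+[|j|]}$. The sequence $X_k$ converges uniformly to $X(x)=\int_x^1\rho u$, whose two coordinates are linearly independent. Thus
$$|A_N|\le C[|A_N\cdot iX|]\le C(1+[|T|]).$$
Also $|G_k|\le C(1+|A_N|)$. Together these give $[|j|]\le C\sqrt{1+[|j|]}$, and all three bounds follow. ■

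### Theorem 1

*Proof:* **Upper bound.** Take any feasible policies with $\Gamma\ge0$. Optimal policies qualify, because $P=I$ is feasible. Pass to a subsequence on which $\Gamma$ converges and $a,p,q$ have weak-* limits $\bar a,\bar p,\bar q$.

By convexity, $(\bar p,\bar q)\in\mathcal C$ almost everywhere. By (7) and Lemma 1, $\rho\bar p=\rho\bar q=\sigma\bar a$. Hence
$$\bar a\le\rho,\qquad\lim\Gamma\le\lim[a|\partial u|^2]=\int\bar a\,\theta'^2\le B.\tag{9}$$
This settles the case $d=\infty$.

For finite $d$, let $W_N$ be the step function $N(j_k-j_{k-1})$. It has integral zero and $L^2$ norm at most $N^{5/2}\delta_N/(2\sigma)$. A weak limit $W$ along a further subsequence is therefore admissible for $\Lambda(d)$. Sample a balanced $C^1$ function $f$ and subtract its discrete mean. Summing by parts in $Q(f,f)\ge0$ and passing to the limit gives
$$(\lim\Gamma)\int\rho f^2\le\int(\bar af'^2+Wf^2)\le\int(\rho f'^2+Wf^2).$$
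Thus $\lim\Gamma\le\lambda(W)\le\Lambda(d)$.

**Lower bound.** Fix $0<s<\sigma$ and a continuous $W$ admissible for $\Lambda(d)$. Define $P$ by
$$c_k=\frac sN\rho(k/N),\qquad J_k=\frac{2s}{N^2}\int_0^{k/N}W.$$
Then $p_k,q_{k+1}=s+O(1/N)$ for $k<N$. By Cauchy–Schwarz, $\|w^TP-w^T\|_2\le2s\|W\|_{L^2}N^{-5/2}$. So $P$ is feasible for large $N$.

Apply (2) to a balanced unit vector $f_N$ attaining $\nu=\nu(P)$. The left side is $1-\nu^2\le2\gamma(P)\le CN^{-2}$, and the first sum is $O(N^{-2})$. Since $s<1/2$, the products $p_kr_k$ for $k<N$ are bounded away from zero. The linear interpolants of $f_N$ are therefore bounded in $H^1$.

Along a subsequence realizing $\liminf N^2(1-\nu^2)$, they converge weakly in $H^1$ and uniformly to a balanced $f$ with $\int\rho f^2=1$. Both forward and backward difference quotients converge weakly to $f'$. Lower semicontinuity in (2) gives
$$\liminf N^2(1-\nu^2)\ge2s\int Wf^2+\big(4s^2+2s(1-2s)\big)\int\rho f'^2\ge2s\lambda(W).$$
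Hence $\liminf N^2\gamma^*(\delta_N)\ge s\lambda(W)$.

Continuous admissible potentials are dense among admissible ones, and $\lambda$ is continuous on $L^2$ because $H^1\subset L^\infty$. Let $s\uparrow\sigma$ and take the supremum over $W$. ■

### Theorem 2

*Proof:* **Part (a).** Let $h_k=w^P_k/w_k$. Stationary flows balance across each edge, so (7) gives
$$a_k\,\partial_kh=j_k(h_k+h_{k+1}).\tag{10}$$
In particular, $a(\partial h)^2-j\,\partial(h^2)=0$ on every edge.

Since $\sum w_kh_k=1$, some $z\in[N/3,2N/3]$ has $h_z\le C$. Set $f_k=h_k$ for $k\le z$ and $f_k=h_z-\kappa(k-z)/N$ for $k>z$. The value of $\kappa$ that makes $f$ balanced lies in $[0,C]$. Edges to the left of $z$ contribute nothing to the first two terms of $Q(f,f)$. Hence $Q(f,f)\ge0$ implies
$$\Gamma\sum_{k\le z}w_kh_k^2\le C(1+[|j|])\le C.$$
The same argument applies to the other side, so $\|h\|^2\le C/\Gamma$. For every set $H$ of states,
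$$w^P(H)\le C\sqrt{|H|/(N\Gamma)}.\tag{11}$$

When $\Gamma$ is bounded away from zero, (11) forces the variance of $w^P$ to be of order $N^2$. Use the test function $f_k=k$ for the reversible chain on the support of $w^P$. This gives
$$1-\mu(P)\le\frac{\frac12\sum_kw_k^P(p_k+q_k)}{\mathrm{Var}(w^P)}=O(N^{-2}).\tag{12}$$
Solutions of EFMMC satisfy the hypothesis, because $\gamma^*(\delta)\ge\gamma^*(0)$ and $\Lambda(0)>0$.

**Part (b), the policy.** Since $\Gamma\to B$ and $\theta'>0$ on $(0,1)$, (9) shows that $\zeta\to0$ and that every weak-* limit of $a$ is $\rho$. By (8) with $v=1$, both $T$ and $G-j$ tend to zero in $L^1$.

Every limit point $A'$ of $A_N$ therefore satisfies $A'\cdot iX=\rho\theta'$. Integrating (3) gives $A\cdot iX=\rho\theta'$ with $A=(-\alpha,0)$. Hence $A_N\to A$, and uniformly in $k$,
$$T_k=(a_k-\rho(k/N))\,\theta'(k/N)+o(1).\tag{13}$$
As $a$ is bounded, it follows that $a\to\rho$ in $L^1$. Then $G$ converges uniformly to
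$$\int_x^1\rho(\theta'^2-B+\alpha\cos\theta)=j_*(x).$$
So $j\to j_*$ in $L^1$, and (7) gives $p,q\to\sigma$ in $L^1$.

**Part (b), the stationary distribution.** We must rule out jumps of $h$ across a few weak edges. Fix a small $\eta>0$. Let $Z$ be the set of $k\in[\eta N,(1-\eta)N]$ with $a_k<\rho(k/N)/2$. By (13), $|T_k|\ge c_\eta>0$ on $Z$ for large $N$. We claim that
$$[\mathbf 1_Z|j|/a]\to0,$$
where the ratio is read as $+\infty$ if $a_k=0$.

Otherwise, along a subsequence, there are a fixed $\tau\in(0,1]$ and sequences $v$ supported on $Z$ with $0\le v\le|j|/a$ and $[v]=\tau$. Put $Y=[|G-j|v]$. Then $[av^2]\le[|j|v]\le C+Y$. Inequality (8) with $R=G-j$ gives $Y^2\le C(1+Y)$, so $Y$ is bounded. With $R=T$ it then gives $c_\eta^2\tau^2\le C\zeta\to0$, a contradiction.

The fraction of edges in $Z$ tends to zero, and $1/a$ is bounded on the other edges of this interval. Hence $j/a\to j_*/\rho$ in $L^1[\eta,1-\eta]$. In particular, $y_k=j_k/(Na_k)$ tends to zero uniformly there. By (10),
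$$h_{k+1}=h_k\frac{1+y_k}{1-y_k}=h_k\exp\big(2y_k(1+o(1))\big).$$
Multiplying these relations shows that $Nw^P$, conditioned on $[\eta,1-\eta]$, converges in $L^1$ to $\rho_*$ conditioned on the same interval. By (11), the omitted mass is $O(\sqrt\eta)$. Letting $\eta\to0$ proves $Nw^P\to\rho_*$.

Finally, the numerator in (12) tends to $\sigma$, and the denominator is $(1+o(1))N^2\mathrm{Var}(\rho_*)$. ■

### Proposition 4

*Proof:* Let $V=8K^2m\,\mathrm{sn}^2t$. The function $\mathrm{sn}\,t$ is a Neumann eigenfunction of $-d^2/dx^2+V$ with eigenvalue $4K^2(1+m)$. It is positive for $x>1/2$, so it is the lowest eigenfunction that is odd about $1/2$. Balanced even functions have Rayleigh quotient at least $4\pi^2$, since $V\ge0$.

The function $K^2(1+m)$ increases with $m$, and its value at $m_*$ is less than $9.84<\pi^2$. So the normalized multiple $f$ of $\mathrm{sn}\,t$ attains $\lambda(W_m)$ for $W_m=V-\int V$, and
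$$\lambda(W_m)=4K^2(1+m)-8K^2e_1=8KE-4(1-m)K^2.$$

Let $d=\|W_m\|_{L^2}=8K^2\sqrt{e_2-e_1^2}$. Every $W$ admissible for $\Lambda(d)$ satisfies
$$\lambda(W)\le\int f'^2+\int W(f^2-1)\le\int f'^2+d\,\|f^2-1\|_{L^2}.$$
Equality holds for $W_m$, which is a nonnegative multiple of $f^2-1$. Finally, $d$ depends continuously on $m$, and by (5) it runs from $0$ at $m=0$ to $d_*/3$ at $m=m_*$. ■

## References

[1] D. Nguyen-Huu, T. Duong, and T. Nguyen, "Network protocol designs: fast queuing policies via convex relaxation," *IEEE Trans. Commun.*, 2014, doi:10.1109/TCOMM.2013.120713.130450.

[2] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, pp. 667–689, 2004.

[3] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, "Fastest mixing Markov chain on a path," *Amer. Math. Monthly*, vol. 113, pp. 70–74, 2006.

[4] J. A. Fill and J. Kahn, "Comparison inequalities and fastest-mixing Markov chains," *Ann. Appl. Probab.*, vol. 23, 2013.

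[5] S. Roch, "Bounding fastest mixing," *Electron. Commun. Probab.*, vol. 10, pp. 282–296, 2005.

[6] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Probab. Theory Related Fields*, 2024, arXiv:2111.05816.

[7] T. C. Kwok, L. C. Lau, and K. C. Tung, "Cheeger inequalities for vertex expansion and reweighted eigenvalues," arXiv:2203.06168.

[8] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. 1999 ACM STOC*.

[9] J. Hersch, "Quatre propriétés isopérimétriques de membranes sphériques homogènes," *C. R. Acad. Sci. Paris*, vol. 270, 1970.

[10] M. Karpukhin and D. Stern, "Existence of harmonic maps and eigenvalue optimization in higher dimensions," arXiv:2207.13635.

[11] M. Müller and F. Rupp, "A Li–Yau inequality for the 1-dimensional Willmore energy," arXiv:2101.08509.

[12] T. Miura, "Li–Yau type inequality for curves in any codimension," *Calc. Var. Partial Differential Equations*, 2023, arXiv:2102.06597.

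[13] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge University Press, 1927, ch. XXI–XXII.

[14] J. B. Keller, "Lower bounds and isoperimetric inequalities for eigenvalues of the Schrödinger equation," *J. Math. Phys.*, vol. 2, 1961.
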